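# Technical Note: Tractable Criteria for Logit Assortments under Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unconstrained assortment optimization under a multinomial logit model whose parameter is one of finitely many vectors. Maximizing the worst-case revenue is known to be easy, and maximizing the average revenue is known to be NP-hard. We classify the other criteria. Fix the number of parameter vectors and an upper semicontinuous, monotone criterion that strictly improves when all revenues do. Then either the criterion selects the best of several worst-case problems, in which case a revenue-ordered assortment is optimal, or finding an optimal assortment is NP-hard. When the number of vectors and a prior are part of the input, we determine the exact approximation threshold of every nonnegative, monotone, upper semicontinuous function of the revenue distribution, assuming P ≠ NP. The threshold is the value of a posted-price problem, and revenue-ordered assortments always attain it. We also obtain sharp limits on the regret and the competitive ratio of randomized assortments.

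## 1. Introduction and Problem Formulation

A firm that is unsure of its customers' preferences cannot attach a single expected revenue to an assortment. It has one revenue for each plausible description of demand, and it needs a criterion to combine them. Under the multinomial logit model, the two best-known criteria behave very differently. Rusmevichientong and Topaloglu (2009, 2012) show that the worst-case revenue is maximized by a revenue-ordered assortment, which offers every product whose revenue reaches some cutoff. Bront et al. (2009) show that maximizing the average revenue is NP-hard. The worst case is often considered too cautious, so it is natural to ask which other criteria remain tractable, and what can be computed for the rest.

Much is known about the average. Rusmevichientong et al. (2014) prove hardness with only two parameter vectors. Désir et al. (2022) give an approximation scheme for a fixed number of vectors and rule out constant factors in general. Berbeglia and Joret (2020) show that revenue-ordered assortments earn a fraction $1/(1+\ln H)$ of the optimum, where $H$ is the ratio of the extreme product revenues, and they relate these assortments to uniform pricing. For ranking-based models, Aouad et al. (2018) prove hardness of approximation within a factor of order $\log^{1-\epsilon}H$.

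Work on robustness has mostly kept the worst-case criterion and changed the model. Désir et al. (2024) treat Markov chain choice, Sturt (2021) treats ranking-based choice, and Wang et al. (2024) allow the firm to randomize. He et al. (2026) give exact formulations for uncertain segment proportions. Xi et al. (2020) consider general risk criteria, but their risk comes from the purchase of a single customer rather than from the parameter. We are not aware of an earlier classification of the criteria themselves.

There are $n$ products, and product $i$ has revenue $w_i>0$. Under preference weights $\boldsymbol v\in\Re^n_+$, an assortment $S\subseteq\{1,\ldots,n\}$ earns

$$f(S,\boldsymbol v)=\frac{\sum_{i\in S}w_iv_i}{1+\sum_{i\in S}v_i}.$$

The possible parameter vectors are $\boldsymbol v^1,\ldots,\boldsymbol v^G$, which we also call classes. All data are rational and every assortment is feasible. We write

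$$\boldsymbol x(S)=\big(f(S,\boldsymbol v^1),\ldots,f(S,\boldsymbol v^G)\big),\qquad Z_g=\max_S f(S,\boldsymbol v^g),\qquad U(z)=\{i:w_i\ge z\}.$$

The sets $U(z)$ are the revenue-ordered assortments.

We first fix $G$. A *criterion* is a function $F:\Re^G_+\to\Re$ with the following properties.

- **(C1)** If $\boldsymbol x\le\boldsymbol y$, then $F(\boldsymbol x)\le F(\boldsymbol y)$, and the inequality is strict when $x_g<y_g$ for all $g$.
- **(C2)** Each set $\{\boldsymbol x:F(\boldsymbol x)\ge c\}$ is closed.

We require neither symmetry nor concavity. The firm solves

$$(F\text{-Logit})\qquad\max_{S\subseteq\{1,\ldots,n\}}F(\boldsymbol x(S)).$$

We say that $F$ is of *robust type* if

$$F(\boldsymbol x)=\max_{B\in\mathcal B}\ h_B\Big(\min_{g\in B}x_g\Big)$$

for a family $\mathcal B$ of nonempty sets of classes and nondecreasing functions $h_B$. Under such a criterion, the firm selects an uncertainty set from a menu and protects itself against that set. The minimum and every other order statistic are examples. Our first theorem shows that no other criterion is tractable.

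**Theorem 1.1 (Dichotomy).** *Fix $G$ and a function $F$ satisfying (C1) and (C2).*

*(a) If $F$ is of robust type, then one of $U(Z_1),\ldots,U(Z_G)$ is optimal, and the optimal value is $F(Z_1,\ldots,Z_G)$.*

*(b) Otherwise, finding an optimal assortment is NP-hard under Turing reductions, even when the product revenues take only two values.*

A firm that likes to hedge across classes has a quasiconcave criterion. For such a firm, the theorem gives a converse to the result of Rusmevichientong and Topaloglu.

**Corollary 1.2 (Only the Worst Case Hedges Tractably).** *Let $F$ be quasiconcave and satisfy (C1), (C2) and $F(z,\ldots,z)=z$. Then $F$-Logit is NP-hard unless $F(\boldsymbol x)=\min_{g\in B}x_g$ for one fixed set $B$. In particular, for a fixed nonempty closed convex set $\mathcal P$ of priors, maximizing $\min_{\boldsymbol\theta\in\mathcal P}\sum_g\theta_gf(S,\boldsymbol v^g)$ is NP-hard unless $\mathcal P$ is a face of the probability simplex.*

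With two classes, for example, the problem is easy if the share of the first class can be anything in $[0,1]$. It is hard if that share is known to lie in $[0.001,0.999]$.

We turn to approximation, and now let $G$ and a rational prior $\boldsymbol\theta$ be part of the input. Under the prior, $\boldsymbol x(S)$ is a random variable. A *distributional criterion* assigns a number $\rho(X)\ge0$ to the distribution of each nonnegative random variable $X$ with finitely many values, subject to two conditions.

- **(D1)** If $Y$ dominates $X$ in the first-order stochastic sense, then $\rho(X)\le\rho(Y)$.
- **(D2)** If uniformly bounded $X_j$ converge in distribution to $X$, then $\limsup_j\rho(X_j)\le\rho(X)$.

Means, tail averages and power means qualify. So do the quantiles $q_\gamma(X)=\max\{z:\Pr(X\ge z)\ge\gamma\}$ for $0<\gamma\le1$, where $q_1$ is the worst case.

To measure the amount of uncertainty, we fix an interval $I=[\underline z,\overline z)$ with $0\le\underline z<\overline z\le\infty$. An *$I$-instance* is one with $Z_g\in I$ for all $g$. Let

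$$X^{[z]}=z\,\mathbf 1\{X\ge z\},\qquad\rho^\flat(X)=\max_{z\ge0}\rho\big(X^{[z]}\big),\qquad\alpha(\rho,I)=\inf_X\frac{\rho^\flat(X)}{\rho(X)}.$$

The infimum is over $X$ with finitely many values, all in $I$, and with $\rho(X)>0$. We assume that such an $X$ exists. The variable $X^{[z]}$ is the payment of a buyer with valuation $X$ who faces the posted price $z$. Thus $\alpha(\rho,I)$ compares a single price with perfect price discrimination, and its definition involves no choice model.

**Theorem 1.3 (Approximation Threshold).** *Fix $I$ and a distributional criterion $\rho$, and consider maximizing $\rho(\boldsymbol x(S))$ on $I$-instances.*

*(a) The best revenue-ordered assortment obtains at least a fraction $\alpha(\rho,I)$ of the optimal value.*

*(b) Unless P = NP, no polynomial-time algorithm guarantees a larger constant fraction. Under the exponential time hypothesis, this remains true for algorithms whose running time is $2^{n^{1-\delta}}$ times a polynomial in the input size, for any fixed $\delta>0$.*

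Under that hypothesis, improving on the guarantee of the revenue-ordered assortments takes time close to that of enumerating all $2^n$ assortments, whichever distributional criterion the firm adopts. Section 4 evaluates the threshold in closed form for common criteria.

**Corollary 1.4 (Quantiles).** *Let $I=[0,\infty)$, and let the distributional criterion $\rho$ satisfy $\rho(sX+t)=s\rho(X)+t$ for all $s>0$ and $t\ge0$. If $\rho$ is a quantile $q_\gamma$, then a revenue-ordered assortment is optimal. Otherwise, there is no polynomial-time approximation scheme unless P = NP.*

Regret and the competitive ratio are different in kind, because they compare the revenue from class $g$ with $Z_g$. They obey the same principle when the firm may randomize. A *lottery* is an explicit list of assortments with probabilities. It *meets the target* $\varphi$ if its expected revenue from each class $g$ is at least $\varphi(Z_g)$.

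**Theorem 1.5 (Lotteries).** *Fix $I$ and a continuous function $\varphi:I\to\Re$, and consider the condition*

$$\mathbb E[\varphi(X)]\le\max_{z\ge0}z\Pr(X\ge z)\quad\text{for every $X$ with finitely many values, all in $I$.}\tag{1}$$

*(a) If (1) holds, then every $I$-instance has a lottery over revenue-ordered assortments that meets the target $\varphi$.*

*(b) If (1) fails and P ≠ NP, then no polynomial-time algorithm always finds a lottery meeting the target. For any fixed $\delta>0$, this holds even on $I$-instances in which some lottery earns at least $Z_g-\delta$ from every class $g$.*

Part (a) of each theorem follows quickly from the known structure of the logit model. The contribution of this note is part (b) of each.

## 2. Proof of Theorem 1.1

We use three lemmas. For a vector $\boldsymbol x$, let $\boldsymbol x^{[z]}$ have coordinates $z\,\mathbf 1\{x_g\ge z\}$, and let $\boldsymbol Z=(Z_1,\ldots,Z_G)$. The first lemma restates the property behind the theorem of Rusmevichientong and Topaloglu (2009).

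**Lemma 2.1 (Cutoffs Act as Prices).** *For all $z\ge0$, we have $\boldsymbol x(U(z))\ge\boldsymbol Z^{[z]}$.*

*Proof.* The inequality $f(S,\boldsymbol v^g)\ge z$ is equivalent to $\sum_{i\in S}v^g_i(w_i-z)\ge z$. The set $U(z)$ maximizes the left side, so it satisfies the inequality whenever some assortment does. □

Let $F^\flat(\boldsymbol x)=\max_{z\ge0}F(\boldsymbol x^{[z]})$. By monotonicity, $F^\flat\le F$, and the maximum is attained when $z$ is one of the coordinates of $\boldsymbol x$. Expressions of this form appear in the theory of nonadditive integrals; see Klement et al. (2010). We write $\mathbf 1_B$ for the indicator vector of $B$ and $\mathbf 1$ for the vector of ones.

**Lemma 2.2.** *A criterion $F$ is of robust type if and only if $F=F^\flat$.*

*Proof.* Suppose that $F$ is of robust type and that $B$ attains the maximum at $\boldsymbol x$. For $z=\min_{g\in B}x_g$, we get $F(\boldsymbol x^{[z]})\ge h_B(z)=F(\boldsymbol x)$.

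Conversely, suppose that $F=F^\flat$, and set $h_B(z)=F(z\mathbf 1_B)$ for all nonempty $B$. Monotonicity gives $h_B(\min_{g\in B}x_g)\le F(\boldsymbol x)$. Equality holds for $B=\{g:x_g\ge z\}$, where $z$ is a coordinate attaining $F^\flat(\boldsymbol x)$. □

Like Rusmevichientong et al. (2014), we reduce from Partition. Our instances are described by *curves* $\boldsymbol c(t)$ with coordinates

$$c_g(t)=\frac{b_g+p\,\beta_gt}{1+\beta_gt},\qquad t\ge0,\tag{2}$$

where $p$, $b_g$ and $\beta_g$ are positive rationals. Given a curve and positive rational *sizes* $t_1,\ldots,t_m$, we build an instance as follows. A top product has revenue $\bar w=1+\max\{p,b_1,\ldots,b_G\}$ and weight $u_g=b_g/(\bar w-b_g)$ in class $g$. Product $j=1,\ldots,m$ has revenue $p$ and weight $(1+u_g)\beta_gt_j$ in class $g$. If $t(S)$ is the total size of the products in $S$ other than the top product, then

$$\boldsymbol x(S)\le\boldsymbol c(t(S)),\quad\text{with equality if $S$ contains the top product.}\tag{3}$$

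The equality follows by substitution. The inequality holds because adding a product with the highest revenue never lowers $f$.

Since $F$ is arbitrary, we have no formula for its maximizer on a curve, and the maximizer need not be unique. We will use the hypothetical algorithm itself to locate a maximizer, and then bend the curve so that this point becomes the only one. The next lemma does the bending.

**Lemma 2.3 (Bending a Curve).** *Fix a curve $\boldsymbol c$ with $b_g\ne p$ for all $g$, and fix $\tau>0$. Given a rational $t^*\in[0,\tau]$, we can compute in polynomial time a curve $\tilde{\boldsymbol c}$ such that $\tilde{\boldsymbol c}(t^*)=\boldsymbol c(t^*)$, and $\tilde c_g(t)<c_g(t)$ for all $g$ and all $t\ge0$ other than $t^*$.*

*Proof.* Let $e_g=c_g(t^*)$, $\lambda_g=\beta_g/(1+\beta_gt^*)$ and $\sigma_g=\lambda_g(p-e_g)$. Since $b_g\ne p$, we have $e_g\ne p$ and $\sigma_g\ne0$. With $\Delta=t-t^*$, equation (2) reads

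$$c_g(t)=e_g+\frac{\sigma_g\Delta}{1+\lambda_g\Delta}.$$

For $\tilde p$ near $p$, define

$$\tilde\lambda_g=\frac{\sigma_g}{\tilde p-e_g},\qquad\tilde c_g(t)=e_g+\frac{\sigma_g\Delta}{1+\tilde\lambda_g\Delta}.$$

At $\tilde p=p$, we have $(\tilde p-e_g)(p-e_g)>0$, $\tilde\lambda_g>0$, $\tilde\lambda_gt^*<1$ and $\tilde c_g(0)>0$. By continuity and the compactness of $[0,\tau]$, one fixed rational $\tilde p\in(0,p)$ preserves these inequalities for all $g$ and all $t^*$.

For this value, $\tilde c_g$ has the form (2) with parameters $\tilde p$, $\tilde b_g=\tilde c_g(0)$ and $\tilde\beta_g=\tilde\lambda_g/(1-\tilde\lambda_gt^*)$. These are positive rationals computable in polynomial time. Finally,

$$c_g(t)-\tilde c_g(t)=\frac{\sigma_g^2\,(p-\tilde p)\,\Delta^2}{(p-e_g)(\tilde p-e_g)(1+\lambda_g\Delta)(1+\tilde\lambda_g\Delta)}.$$

The denominator is positive for $t\ge0$, so the difference is positive unless $\Delta=0$. □

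We can now prove Theorem 1.1.

*Proof.* For part (a), Lemmas 2.1 and 2.2 give

$$\max_gF\big(\boldsymbol x(U(Z_g))\big)\ge F^\flat(\boldsymbol Z)=F(\boldsymbol Z).$$

No assortment does better, because $\boldsymbol x(S)\le\boldsymbol Z$.

For part (b), Lemma 2.2 provides a vector $\boldsymbol x$ with $F(\boldsymbol x)>F^\flat(\boldsymbol x)$. The set $A=\{\boldsymbol y\in\Re_+^G:F(\boldsymbol y)\ge F(\boldsymbol x)\}$ is closed and upward closed. We proceed in three steps. The constants chosen in the first two depend only on $F$.

**Step 1. A minimal point with two positive levels.** Let $\boldsymbol y$ minimize the sum of the coordinates over $\{\boldsymbol y\in A:\boldsymbol y\le\boldsymbol x\}$. Lowering any coordinate of $\boldsymbol y$ takes it out of $A$.

The vector $\boldsymbol y$ has two positive coordinates with different values. Otherwise $\boldsymbol y\le\boldsymbol x^{[z]}$ for some $z\ge0$, which would give $F^\flat(\boldsymbol x)\ge F(\boldsymbol x)$. Number the classes so that $0<y_1<y_2$, and put

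$$\boldsymbol y'=(0,y_2,y_3,\ldots,y_G),\qquad\boldsymbol y''=(y_1,y_1,y_3,\ldots,y_G).$$

Neither vector is in $A$. Since $A$ is closed, we can choose $0<\epsilon<\min\{y_1,y_2-y_1\}$ such that neither $\boldsymbol y'+\epsilon\mathbf 1$ nor $\boldsymbol y''+\epsilon\mathbf 1$ is in $A$.

**Step 2. A curve that enters and leaves $A$.** Choose rationals $p\in(y_1,y_1+\epsilon)$ and $b_1\in(0,\epsilon)$. For $g\ge2$, choose rationals $b_g\in(y_g,y_g+\epsilon)$ different from $p$. Then $c_1$ increases from $b_1$ toward $p$, and $c_2$ decreases from $b_2$ toward $p$.

Take $\beta_1$ large enough that $c_1(1)\ge y_1$, and $\beta_2$ small enough that $c_2(1)\ge y_2$. Next, choose a rational $\tau_0\in(0,1)$ with $c_1(\tau_0)\le\epsilon$, and a power of two $\tau_1>1$ with $c_2(\tau_1)\le y_1+\epsilon$. For $g\ge3$, take $\beta_g$ small enough that $c_g(t)\in[y_g,y_g+\epsilon]$ on $[0,2\tau_1]$.

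With these choices, $\boldsymbol c(1)\ge\boldsymbol y$. Also, $\boldsymbol c(t)\le\boldsymbol y'+\epsilon\mathbf 1$ on $[0,\tau_0]$, and $\boldsymbol c(t)\le\boldsymbol y''+\epsilon\mathbf 1$ on $[\tau_1,2\tau_1]$. Therefore,

$$\boldsymbol c(1)\in A,\qquad\boldsymbol c(t)\notin A\ \text{ for }t\in[0,\tau_0]\cup[\tau_1,2\tau_1].\tag{4}$$

**Step 3. Two calls decide Partition.** In the NP-complete Partition problem (Karp 1972), we are given positive integers $a_1,\ldots,a_m$ with even sum $2P$, and we ask whether some of them sum to $P$. Suppose that we have an algorithm for $F$-Logit. Let $N$ be the smallest power of two with $N\tau_0>2P$, and let $\Gamma$ be the set of multiples of $1/N$ in $[0,2\tau_1)$.

In the first call, we use the curve $\boldsymbol c$ and the sizes $1/N,2/N,4/N,\ldots,\tau_1$. There are $O(\log N)$ sizes, and their subset sums form exactly $\Gamma$. Let $t^*$ be the total size of the returned assortment. By (3), $t^*$ maximizes $F(\boldsymbol c(t))$ over $\Gamma$. Since $1\in\Gamma$, property (4) gives $\tau_0<t^*<\tau_1$.

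In the second call, we use the curve $\tilde{\boldsymbol c}$ that Lemma 2.3 provides for $t^*$, and the sizes

$$a_1/N,\ \ldots,\ a_m/N,\ t^*-P/N.$$

All subset sums lie in $\Gamma$. Since $2P/N<t^*$, some subset sums to $t^*$ if and only if the Partition instance has a solution. For an assortment $S$ of total size $t\ne t^*$, (3) and (C1) yield

$$F(\boldsymbol x(S))\le F(\tilde{\boldsymbol c}(t))<F(\boldsymbol c(t))\le F(\boldsymbol c(t^*))=F(\tilde{\boldsymbol c}(t^*)).$$

The last value is attainable whenever some subset sums to $t^*$. Hence the second call returns an assortment of total size $t^*$ exactly when the Partition instance has a solution. □

Corollary 1.2 is proved in the appendix.

## 3. Proofs of Theorems 1.3 and 1.5

Both theorems rest on one construction. It shows that it is hard to tell whether a single assortment can imitate perfect price discrimination or no assortment can beat a posted price.

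We start from Label Cover. An instance consists of a bipartite graph $(L,R,E)$, alphabets $\Sigma_L$ and $\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge $e$. A labeling $\sigma$ of the vertices *satisfies* $e=(u,r)$ if $\pi_e(\sigma(u))=\sigma(r)$. We use the following result of Arora et al. (1998) and Raz (1998), with the size bound of Moshkovitz and Raz (2010).

> For each fixed $\eta>0$, there is a polynomial-time reduction from 3SAT formulas of size $N$ to Label Cover instances of size $N^{1+o(1)}$, with alphabet sizes depending only on $\eta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\eta$ of the edges.

Fix an integer $Q\ge2$ and take $\eta=1/Q^2$. Let $J=L\times\Sigma_L\times\{1,\ldots,Q\}$. We define two random subsets of $J$.

- A *request* is the set $\{u\}\times\Sigma_L\times\{1,\ldots,Q\}$, where $u$ is the left endpoint of a uniformly random edge.
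- A *test* is determined by the right endpoint $r$ of a uniformly random edge and an independent, uniformly random map $\chi:\Sigma_R\to\{1,\ldots,Q\}$. It consists of all $(u,a,s)$ such that $\chi(\pi_e(a))=s$ for some edge $e=(u,r)$.

For $T\subseteq J$, let $\mathrm{req}(T)$ and $\mathrm{test}(T)$ be the probabilities that $T$ meets a request and a test, respectively. The second part of the next lemma uses the standard list-decoding argument for Label Cover, as in Lund and Yannakakis (1994).

**Lemma 3.1 (Requests and Tests).** *If the formula is satisfiable, there are sets $T^1,\ldots,T^Q\subseteq J$ such that each $T^s$ meets every request, $\mathrm{test}(T^s)=1/Q$, and each test meets exactly one of these sets. If the formula is unsatisfiable, then*

$$\mathrm{req}(T)\le2\,\mathrm{test}(T)+1/Q\qquad\text{for all }T\subseteq J.$$

*Proof.* If $\sigma$ satisfies every edge, take $T^s=\{(u,\sigma(u),s):u\in L\}$. This set meets every request. It meets the test determined by $(r,\chi)$ exactly when $\chi(\sigma(r))=s$, which proves the first claim.

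Now let the formula be unsatisfiable. Call $u\in L$ *covered* if $T$ contains a triple with first entry $u$. For each covered $u$, select one such triple and denote its label by $\sigma(u)$. For $r\in R$, let $\Lambda_r$ be the set of labels $\pi_e(\sigma(u))$ over all edges $e=(u,r)$ with $u$ covered. Call $r$ *heavy* if $|\Lambda_r|\ge Q$.

For each label in $\Lambda_r$, some value of $\chi$ at that label forces the test at $r$ to meet $T$. The values of $\chi$ are independent, so a test at a heavy vertex meets $T$ with probability at least $1-(1-1/Q)^Q\ge1/2$. Thus at most a fraction $2\,\mathrm{test}(T)$ of the edges have a heavy right endpoint.

Give each $r$ with $\Lambda_r\ne\varnothing$ a uniformly random label from $\Lambda_r$, and label the remaining unlabeled vertices arbitrarily. An edge whose left endpoint is covered and whose right endpoint is not heavy is satisfied with probability at least $1/Q$. Therefore $(\mathrm{req}(T)-2\,\mathrm{test}(T))/Q\le\eta=1/Q^2$. □

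In the next lemma, fractions of classes are measured by the prior.

**Lemma 3.2 (Perfect Discrimination or a Posted Price).** *Let $X$ take rational values $0\le z_1<\cdots<z_k$ with rational probabilities, and fix a rational $\epsilon\in(0,1)$. From a 3SAT formula of size $N$, we can construct in polynomial time an instance with at most $N^{1+o(1)}$ products and a value $X_g\in\{z_1,\ldots,z_k\}$ for each class. Under the prior, $X_g$ is distributed as $X$, and $X_g\le Z_g\le X_g+\epsilon$ for all $g$. Moreover:*

*(i) If the formula is satisfiable, there are assortments $S^1,\ldots,S^Q$ with $f(S^s,\boldsymbol v^g)\ge z_1$ for all $s$ and $g$. For each $s$, the inequality $f(S^s,\boldsymbol v^g)\ge X_g$ fails for at most a fraction $\epsilon$ of the classes. For each $g$, it fails for at most a fraction $\epsilon$ of the indices $s$.*

*(ii) If the formula is unsatisfiable, then for every assortment $S$ there is an index $\ell$ such that*

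$$f(S,\boldsymbol v^g)\le z_\ell\,\mathbf 1\{X_g\ge z_\ell\}+\epsilon\quad\text{for all but at most a fraction $\epsilon$ of the classes.}\tag{5}$$

*Proof.* Set $D=\lceil(6/\epsilon)\ln(1/\epsilon)\rceil$ and $Q=\lceil2D^k/\epsilon\rceil$, and use the requests and tests for this $Q$.

**Construction.** The products are the pairs $(\ell,j)$ with $1\le\ell\le k$ and $j\in J$, so that $n=k|J|=O(|L|)$. Let $K=\lceil2n(z_k+1)/\epsilon\rceil$. Product $(\ell,j)$ has *level* $\ell$, revenue $z_\ell+\epsilon/2$ and base weight $K^{k+1-\ell}$.

To generate a class $g$, draw a level $\ell$ with probability $\Pr(X=z_\ell)$ and set $X_g=z_\ell$. Then draw one request and $D^\ell$ tests, all independently. The class *considers* the following products:

- the products $(\ell,j)$ with $j$ in its request;
- the products $(\ell',j)$ with $\ell'<\ell$ and $j$ in one of its tests.

It gives these products their base weights, and all other products weight zero. The classes are the outcomes of this experiment, and the prior gives their probabilities. Because $k$, $D$, $Q$ and the alphabets are fixed, we can list the classes in polynomial time.

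We record two facts about a class $g$, an assortment $S$ and a level $m$.

- **(F1)** If $g$ considers some product of $S$, and all products of $S$ that it considers have level at least $m$, then $f(S,\boldsymbol v^g)\ge z_m$. Indeed, the revenue is at least $(z_m+\epsilon/2)K/(1+K)\ge z_m$.
- **(F2)** If $g$ considers a product of $S$ of level at most $m$, then $f(S,\boldsymbol v^g)\le z_m+\epsilon$. Indeed, a product of level above $m$ is bought with probability at most $n/K$, so the revenue is at most $z_m+\epsilon/2+(z_k+1)n/K$.

Applying (F1) to a single requested product gives $Z_g\ge X_g$. A class considers no product above its own level, so $Z_g\le X_g+\epsilon$.

**Case 1. The formula is satisfiable.** Let $S^s=\{1,\ldots,k\}\times T^s$. Every class considers a product of $S^s$ at its own level, so it yields at least $z_1$ by (F1). If none of its tests meets $T^s$, then (F1) gives at least $X_g$.

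A class has at most $D^k$ tests. By Lemma 3.1, for fixed $s$, some test meets $T^s$ with probability at most $D^k/Q\le\epsilon$. For a fixed class, this happens for at most $D^k\le\epsilon Q$ indices $s$. This proves (i).

**Case 2. The formula is unsatisfiable.** Fix $S$, and let $T_\ell=\{j:(\ell',j)\in S\text{ for some }\ell'\le\ell\}$. Let $\mu_\ell$ be the probability that a class, conditional on having level $\ell$, considers some product of $S$. In that event, its request or one of its tests meets $T_\ell$. Lemma 3.1 gives

$$\mu_\ell\le\mathrm{req}(T_\ell)+D^\ell\,\mathrm{test}(T_\ell)\le\epsilon/2+3D^\ell\,\mathrm{test}(T_\ell).\tag{6}$$

Let $\ell$ be the smallest level with $\mu_\ell>\epsilon$, or let $\ell=k$ if there is none. At each level below $\ell$, all but a fraction $\epsilon$ of the classes yield zero. At level $\ell$, every class yields at most $z_\ell+\epsilon$.

If $\ell<k$, then (6) implies that $\mathrm{test}(T_\ell)\ge\epsilon/(6D^\ell)$. A class of level above $\ell$ has at least $D^{\ell+1}$ independent tests. The probability that they all miss $T_\ell$ is therefore at most $e^{-\epsilon D/6}\le\epsilon$. If one of them meets $T_\ell$, then the class considers a product of $S$ of level at most $\ell$, and (F2) bounds its revenue by $z_\ell+\epsilon$. Combining the levels proves (5). □

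We now prove Theorem 1.3.

*Proof.* View $\boldsymbol Z$ as a random variable under the prior. By Lemma 2.1 and (D1), the best revenue-ordered assortment has value at least $\rho^\flat(\boldsymbol Z)\ge\alpha(\rho,I)\,\rho(\boldsymbol Z)$. No assortment has value above $\rho(\boldsymbol Z)$, so part (a) follows.

For part (b), suppose that an algorithm guarantees a fraction $\alpha'$ with $\alpha(\rho,I)<\alpha'\le1$. Choose $X$ with values $z_1<\cdots<z_k$ in $I$ such that

$$\rho\big(X^{[z_\ell]}\big)<\alpha'\rho(X)\qquad\text{for all }\ell.\tag{7}$$

Necessarily $k\ge2$. We may take the values and probabilities to be rational. To see this, approximate them by the rational values and probabilities of a stochastically larger variable in $I$. The right side of (7) does not decrease, and (D2) preserves the strict inequalities for a close enough approximation.

Take a small rational $\epsilon>0$ with $\epsilon<\Pr(X=z_1)$ and $z_k+\epsilon\in I$. Obtain $X'$ from $X$ by moving probability $\epsilon$ from $z_1$ to $z_k$. Applying Lemma 3.2 to $X'$ and $\epsilon$ gives an $I$-instance.

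First, consider any assortment $S$ that satisfies (5) for some $\ell$. Its revenues are at most $z_k+\epsilon$, and for $y<z_k+\epsilon$,

$$\Pr\big(f(S,\boldsymbol v^g)>y\big)\le\min\Big\{1,\ \Pr\big(X^{[z_\ell]}+\epsilon>y\big)+2\epsilon\Big\}.$$

The right side, extended by zero for $y\ge z_k+\epsilon$, is the tail function of a nonnegative variable $Y_{\ell,\epsilon}$ with finitely many values. This variable does not depend on the formula. As $\epsilon\to0$, it stays bounded and converges in distribution to $X^{[z_\ell]}$. By (D2) and (7), we can fix $\epsilon$ so that $\rho(Y_{\ell,\epsilon})<\alpha'\rho(X)$ for all $\ell$. By (D1), every assortment that satisfies (5) then has value below $\alpha'\rho(X)$.

Next, suppose that the formula is satisfiable. The assortment $S^1$ earns at least $z_1$ from every class, and for $\ell\ge2$,

$$\Pr\big(f(S^1,\boldsymbol v^g)\ge z_\ell\big)\ge\Pr(X'\ge z_\ell)-\epsilon=\Pr(X\ge z_\ell).$$

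Thus $\boldsymbol x(S^1)$ dominates $X$, and the algorithm returns an assortment of value at least $\alpha'\rho(X)$. That assortment violates (5) for every $\ell$.

If the formula is unsatisfiable, the returned assortment satisfies (5) for some $\ell$. We can check (5) in polynomial time without evaluating $\rho$, so the algorithm decides 3SAT.

Finally, since $n\le N^{1+o(1)}$, a running time of $2^{n^{1-\delta}}$ times a polynomial would decide formulas of size $N$ in time $2^{o(N)}$. The exponential time hypothesis excludes this (Impagliazzo et al. 2001). □

The proof of Theorem 1.5 uses the other half of Lemma 3.2(i).

*Proof.* For part (a), consider the finite zero-sum game in which the firm picks $z\in\{Z_1,\ldots,Z_G\}$, an opponent picks $g$, and the firm receives $z\,\mathbf 1\{Z_g\ge z\}-\varphi(Z_g)$. By (1), the firm has a reply with nonnegative payoff to every mixed strategy of the opponent. The minimax theorem gives a distribution of $z$ with nonnegative expected payoff against every $g$. By Lemma 2.1, the corresponding lottery over the sets $U(z)$ meets the target.

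For part (b), choose $X$ and a rational $c$ with

$$\max_zz\Pr(X\ge z)<c<\mathbb E[\varphi(X)].$$

By continuity, we may take $X$ to have rational values and probabilities. Apply Lemma 3.2 with $\epsilon$ so small that $z_k+\epsilon\in I$, that $\sum_g\theta_g\varphi(Z_g)>c$, and that

$$\epsilon(1+z_k)\le\delta,\qquad\max_zz\Pr(X\ge z)+\epsilon+\epsilon(z_k+\epsilon)<c.$$

This choice does not depend on the formula, because $X_g\le Z_g\le X_g+\epsilon$ and $\varphi$ is continuous.

If the formula is satisfiable, the uniform lottery over $S^1,\ldots,S^Q$ earns at least $(1-\epsilon)X_g\ge Z_g-\delta$ from each class. The algorithm must then return a lottery that meets the target, and its average revenue under the prior exceeds $c$.

If the formula is unsatisfiable, (5) shows that every assortment, and hence every lottery, has average revenue below $c$. We can therefore decide 3SAT by running the algorithm up to its time bound and checking whether it returns a lottery with average revenue above $c$. □

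## 4. Thresholds for Common Criteria

### 4.1 Distributional Criteria

Table 1 evaluates the threshold for $I=[1,H)$, so that $H$ bounds the ratio between the optimal revenues of any two classes.

| Criterion | $\alpha(\rho,[1,H))$ |
|---|---|
| Worst case, or any quantile | $1$ |
| Average of $k$ different quantiles, with $H>k$ | $1/(1+\frac12+\cdots+\frac1k)$ |
| Mean | $1/(1+\ln H)$ |
| Average over the worst fraction $\gamma$, for any $\gamma\in(0,1]$ | $1/(1+\ln H)$ |
| Power mean $(\mathbb E[X^r])^{1/r}$, with $r>0$ | $(1+r\ln H)^{-1/r}$ |
| Geometric or harmonic mean | $1/H$ |

Table 1: Best polynomial-time guarantees, assuming P ≠ NP. Revenue-ordered assortments attain each of them.

For the mean, let $c=\max_zz\Pr(X\ge z)$, so that $1\le c<H$. The usual posted-price calculation gives

$$\mathbb E[X]\le\int_0^H\min\{1,c/y\}\,dy=c\,(1+\ln(H/c))\le c\,(1+\ln H).\tag{8}$$

The bound is approached as $m\to\infty$ by the variable with values $H^{j/m}$ for $0\le j<m$ and with $\Pr(X\ge H^{j/m})=H^{-j/m}$.

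The average over the worst fraction $\gamma$ is the mean of the corresponding conditional distribution. That distribution can be arbitrary, and forming it commutes with $X\mapsto X^{[z]}$, so the threshold is unchanged. For a power mean, we apply the result for the mean to $X^r$.

The geometric and harmonic means vanish when there is an atom at zero, so $\rho^\flat(X)$ is the smallest value of $X$. The ratio approaches its lower bound $1/H$ when $X$ equals one with a small probability and is close to $H$ otherwise.

Finally, if the $k$ quantiles of $X$ are $y_1\le\cdots\le y_k$, then $\rho^\flat(X)=\max_jy_j(k-j+1)/k$. Hence $\rho(X)\le\rho^\flat(X)\sum_j1/(k-j+1)$, with equality when $y_j=k/(k-j+1)$. The case $k=1$ gives the first row.

The table shows that averaging over the worst one percent of the classes has the same threshold as averaging over all of them, although the worst case itself can be optimized exactly. Also, the product revenues in our hard instances lie in $I$. For logit mixtures, the guarantee of Berbeglia and Joret (2020) is therefore the best possible in polynomial time at every revenue ratio, including its constant, unless P = NP.

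The experiments of Rusmevichientong and Topaloglu (2009) report a low percentile of $\sum_g\Theta_gf(S,\boldsymbol v^g)$, where $\boldsymbol\Theta$ is Dirichlet. Our results cover this criterion when $\boldsymbol\Theta$ has mean $\boldsymbol\theta$ and a fixed total concentration. By Sethuraman (1994), the sum is distributed as $\sum_jP_jX_j$. Here the $X_j$ are independent copies of $\boldsymbol x(S)$, and $(P_j)$ is an independent random probability vector whose law depends only on the concentration. Coupling the $X_j$ verifies (D1) and (D2), and the criterion commutes with shifts and scalings. On a fair Bernoulli variable it equals a beta percentile strictly between zero and one, so it is not of the form $q_\gamma$. By Corollary 1.4, it has no polynomial-time approximation scheme unless P = NP.

### 4.2 Competitive Ratio and Regret

Take $I=[1,H)$ and $\varphi(x)=\kappa x$. By (8) and its tightness, condition (1) holds exactly when $\kappa\le1/(1+\ln H)$.

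Next, take $I=[0,1)$ and $\varphi(x)=x-r$. The same integral gives $\mathbb E[X]-c\le c\ln(1/c)\le1/e$. Discretizing the tail function $1/(ey)$ on $[1/e,1)$ approaches this bound, so (1) holds exactly when $r\ge1/e$.

These constants are known from robust monopoly pricing; see Eren and Maglaras (2010) and Bergemann and Schlag (2008). Theorem 1.5 shows that they are also the computational limits for lotteries over logit assortments. Unless P = NP, no polynomial-time algorithm improves either constant, even on instances where some lottery is within any fixed $\delta>0$ of optimal for every class at once.

## 5. Conclusions

Under our monotonicity and semicontinuity conditions, and assuming P ≠ NP, every tractable criterion for unconstrained logit assortments is a choice among worst-case problems. Quantiles thus give a tractable way to be less conservative. For every distributional criterion, revenue-ordered assortments already provide the best guarantee available in polynomial time.

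These are worst-case statements. The hardness in Theorem 1.1 is of the weak kind and does not exclude approximation schemes for fixed $G$. The instances in Section 3 have many classes and widely dispersed, though polynomially bounded, preference weights. We have not classified the criteria when the weights lie in a narrow range or when the assortment is constrained.

## A. Appendix: Proofs of the Corollaries

*Proof of Corollary 1.2.* By Theorem 1.1 and Lemma 2.2, it suffices to identify $F$ when $F=F^\flat$. Fix $c>0$ and let $A_c=\{\boldsymbol x:F(\boldsymbol x)\ge c\}$, which is nonempty, closed and convex. For each nonempty $B$, let $z_B$ be the least $z$ with $z\mathbf 1_B\in A_c$, if there is one. Since $F=F^\flat$, the set $A_c$ is the union of the finitely many orthants $\{\boldsymbol x\ge z_B\mathbf 1_B\}$.

Let $\boldsymbol y$ be a minimal point of $A_c$, and take any $\boldsymbol x\in A_c$. By convexity, one of the orthants contains $\boldsymbol y+s(\boldsymbol x-\boldsymbol y)$ for a sequence of positive $s$ tending to zero. The apex of that orthant is at most $\boldsymbol y$, so it equals $\boldsymbol y$ by minimality. It follows that $\boldsymbol x\ge\boldsymbol y$. Hence $A_c$ is a single orthant, and the normalization $F(z\mathbf 1)=z$ gives

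$$A_c=\{\boldsymbol x:x_g\ge c\text{ for all }g\in B_c\}$$

for a nonempty set $B_c$.

If $c<c'$, then $A_{c'}\subseteq A_c$, so $B_c\subseteq B_{c'}$. Suppose that $B_c$ is not constant. Then there is some $c_0>0$ at which its value $B^-$ just below $c_0$ differs from its value just above. Every $\boldsymbol x$ with $x_g>c_0$ on $B^-$ and $x_g<c_0$ elsewhere has $F(\boldsymbol x)=c_0$. This contradicts the strict part of (C1). Thus $B_c$ is a fixed set $B$, and $F(\boldsymbol x)=\min_{g\in B}x_g$.

The function $\min_{\boldsymbol\theta\in\mathcal P}\sum_g\theta_gx_g$ satisfies the hypotheses of the corollary. If it equals $\min_{g\in B}x_g$ on $\Re_+^G$, then it does so on $\Re^G$, by translation along $\mathbf 1$. A compact convex set is determined by its support function, so $\mathcal P$ is the face spanned by $B$. □

*Proof of Corollary 1.4.* Every quantile satisfies $\rho^\flat=\rho$, so Theorem 1.3(a) gives the first claim. By Theorem 1.3(b), it remains to show that $\alpha(\rho,I)=1$, which means $\rho^\flat=\rho$, forces $\rho$ to be a quantile.

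Let $Y_\gamma$ be Bernoulli with mean $\gamma$, and put $\psi(\gamma)=\rho(Y_\gamma)$. The function $\psi$ is nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. For $0<\gamma<1$, applying $\rho=\rho^\flat$ to $1+Y_\gamma$ gives

$$1+\psi(\gamma)=\max\{1,\,2\psi(\gamma)\},$$

so $\psi(\gamma)\in\{0,1\}$. By (D2), the set on which $\psi=1$ is an interval $[\gamma_0,1]$ with $\gamma_0>0$. Therefore,

$$\rho(X)=\rho^\flat(X)=\max_{z\ge0}z\,\psi(\Pr(X\ge z))=q_{\gamma_0}(X).\qquad\square$$
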